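# The Asymptotically Exact Trade-off Between Retained Memory and Tracking Accuracy for Lagrangian Systems with Gaussian Process Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based controllers for robots run on a fixed memory budget, such as a Gaussian process (GP) fitted to a short window of data. Existing guarantees bound the error of particular schemes, but do not say what accuracy a given budget permits. In this paper, we determine that accuracy for small sensor noise.

We consider a fully actuated, torque-limited Lagrangian system drawn from a known GP prior. It performs independent unit-duration tasks from a known distribution, each strictly feasible and started on the reference. Only position is measured, in white noise of intensity $\sigma^2$. The controller retains $b$ bits between tasks, and its working memory within a task is unrestricted. Under uniform regularity bounds, and outside a set of systems of small prior probability, the optimal mean-square tracking error is $2\sigma^2\gamma(b)$, where $\gamma(b)$ is the value of a log-determinant program. For any $\delta>0$, this holds up to a factor $1\pm\delta$ and a term $O(\sigma^2\log(1/\sigma))$. The lower bound applies to every controller. The upper bound is reached after polynomially many tasks with $(1+\delta)b+O(\log^2(1/\sigma))$ bits.

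For a periodic Matérn-type load of smoothness $\nu>1$ on $N\ge2$ joints and random straight-line tasks, no controller retaining at most $\sigma^{-2N/(2\nu+5)}$ bits improves on $O(\log^2(1/\sigma))$ bits by more than a constant factor.

## I. Introduction

A robot with an inaccurate model can improve its tracking through stronger feedback or through learning. Feedback needs almost no memory, but it passes sensor noise to the actuators. Learning reduces the need for feedback, but the learned model has to be stored. Online GP controllers therefore keep a limited data set and use a rule to decide what to forget [1], [3]–[5].

Helwa, Heins, and Schoellig [1] combine the two mechanisms. A GP fitted to the latest observations, 50 in their experiments, sets the strength of a robust outer loop. They prove that the tracking error enters a ball whose radius can be made arbitrarily small. That guarantee uses exact positions and velocities and unlimited torque, and its radius does not depend on the number of stored observations. It leaves open how much accuracy learning adds to feedback when sensors are noisy and torque is limited, and how much the controller must remember to obtain it.

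In this paper, we answer this question for regular systems drawn from a GP prior, in the repeated-task setting of Section III. As the position noise vanishes, the best mean-square error with $b$ retained bits is

$$\sigma^2\inf_D\ \mathbb E_r\ln\det\left(I+\sigma^{-2}A_rDA_r^*\right)\quad\text{subject to}\quad 0\prec D\preceq I,\quad -\tfrac12\log_2\det D\le b,$$

up to the tolerances in Theorem V.1. Here $A_r$ maps the model error to the position drift that it causes along the task $r$. No data selection rule or model architecture does better. A quantized low-rank GP model inside a robust loop attains the bound, and it can be learned in essentially the memory needed to store it.

Section II discusses related work, and Section III states the problem. Section IV describes the controller, and Section V proves the main theorem. Section VI evaluates the trade-off in an example, and Section VII concludes.

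*Notation and Basic Definitions:* The Euclidean norm and the induced matrix norm are $|\cdot|$, and $|x|_G^2=x^TGx$. The norm of $L^2=L^2([0,1];\mathbb R^N)$ is $\|\cdot\|$. The double integrator is $(\mathcal Vg)(t)=\int_0^t(t-s)g(s)\,ds$. Relative entropy $\mathrm{KL}$ and mutual information $\mathrm{MI}$ are in nats. We put $\lambda=\ln(1/\sigma)$ and write $\asymp$ for equality up to constant factors.

## II. Related Work

GP-based tracking guarantees for Lagrangian systems are given in [1], [2]. Budgeted data sets and forgetting rules are studied in [3], [4], and recently, with noise-free state measurements, in [5]. These works give sufficient conditions for specific algorithms. The regret bounds of [6], [7] involve the information gain of a kernel, but place no limit on memory.

Relations between information and squared error go back to Duncan [8], and they yield limitations of control in [9], [10]. From Raginsky [9] we take the idea that a good controller identifies the plant, while its cost bounds the information it collects. Resource limits have been studied for linear Gaussian prediction under a mutual information constraint [11], for communication in adaptive linear quadratic control [12], and for finite-state control of finite partially observed processes [13].

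The log-determinant program itself is known. For one task it is the Gaussian information bottleneck [14]. Stiles and Wornell [15] obtain a covariance program for the static multitask bottleneck from the Gaussian extremality results of [16], and theirs is the closest earlier result. We use Lehec's proof of the Brascamp–Lieb inequality [17] to derive the version we need. We also use the mismatched decoding bound discussed in [18], and we evaluate the model along the reference as in [19].

Our contribution is to show that this program governs a nonlinear feedback problem, which differs from the static problem in three aspects. First, the loss is the physical error of a torque-limited system with unknown inertia and unmeasured velocity. Second, the budget is a hard bound on stored bits for a single system. Third, the model must be acquired in closed loop within that budget.

## III. Problem Statement

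We consider fully actuated Lagrangian systems

$$M(q)\ddot q+h(q,\dot q)=u,\qquad q\in\mathbb R^N,\qquad |u|\le\bar u,\tag{1}$$

where $h$ collects the Coriolis, gravity, friction, and load forces. The pair $S=(M,h)$ is unknown and fixed.

The system performs a sequence of *tasks*. A task is a $C^3$ reference $r:[0,1]\to\mathbb R^N$ that is bounded by a constant $L$, together with its first three derivatives. Tasks are drawn independently of each other and of $S$ from a known distribution. Each task starts with $q(0)=r(0)$ and $\dot q(0)=\dot r(0)$. With $e=q-r$, the measurement is

$$dy=e\,dt+\sigma\,dW,\qquad y(0)=0,\tag{2}$$

where $W$ is a fresh standard Brownian motion in each task. This is the usual idealization of a fast encoder, for which $\sigma^2$ is the noise variance times the sampling period.

A *$b$-bit controller* has at most $2^b$ memory states $m$. During a task, $u(t)$ is any measurable function of $m$, $r$, $t$, and $y|_{[0,t]}$ with $|u|\le\bar u$. The next memory state is any measurable function of $(m,r,y)$. The closed loop is understood in the weak sense given by Girsanov's theorem. We define

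$$J(m,S)=\mathbb E\|e\|^2,\tag{3}$$

where the expectation is over the reference and the noise of one task. Given $S$, the expected error in any task is an average of $J(m,S)$ over $m$.

**Assumption III.1.** The pair $(M,h)$ is a draw from a known GP with continuous paths on $\mathcal X$, a product of closed balls in position and velocity that contains the references. Its mean $(\hat M,\hat h)$ is bounded by $L$. The torque mismatch
$$\eta(q,v,a)=(M-\hat M)(q)\,a+(h-\hat h)(q,v)$$
satisfies $\mathbb E|\eta(\chi)|^2\le L^2$ and $\mathbb E|\eta(\chi)-\eta(\chi')|^2\le L^2|\chi-\chi'|^2$ on the set of values of $\chi_r=(r,\dot r,\ddot r)$.

A Gaussian draw need not be a physical system that can perform the tasks. Our statements concern the following draws.

**Definition III.1.** A system $S$ is *regular* if:

- (R1) On $\mathcal X$, $L^{-1}I\preceq M\preceq LI$, and $M$, $\partial M$, $h$, $\partial_vh$ are bounded by $L$ and $L$-Lipschitz.
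- (R2) In every task, every input with $|u|\le\bar u$ keeps $(q,\dot q)$ in $\mathcal X$.
- (R3) In every task, the ideal torque $u_S=M(r)\ddot r+h(r,\dot r)$ satisfies $|u_S|\le\bar u-1/L$.

For a manipulator with uniformly positive and bounded inertia, bounded gravity, and bounded or dissipative friction, the energy balance gives (R2) for a large enough $\mathcal X$. We do not require $\hat M$ to be close to $M$.

We seek a controller with three properties:

- (O1) *Robustness:* With high probability, the error is small and the torque is unsaturated, whatever model is stored.
- (O2) *Optimal Accuracy:* No controller with essentially the same memory has an essentially smaller error.
- (O3) *Learning Within the Budget:* This error is reached after a number of tasks polynomial in $1/\sigma$.

## IV. Methodology

Expand $\eta=\sum_if_i\varphi_i$, where the $f_i$ are independent standard normal variables determined by $S$. For an inertia function $M$, define $A_r^M:\ell^2\to L^2$ by

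$$A_r^Mw=M(r)^{-1}\,\mathcal V\Big[\sum_iw_i\varphi_i(\chi_r)\Big].\tag{4}$$

Call $D$ *$b$-feasible* if $0\prec D\preceq I$, the rank of $I-D$ is finite, and $-\frac12\log_2\det D\le b$. The *residual information gain* is

$$\gamma_M(b)=\inf_{D\ b\text{-feasible}}\ \tfrac12\,\mathbb E_r\ln\det\big(I+\sigma^{-2}A_r^MD(A_r^M)^*\big).\tag{5}$$

One may think of $D$ as the covariance of the model error given the memory. Then $\gamma_M(b)$ is the information that has to be collected again in every task.

Fix $k\ge2$ and a small $\delta>0$ with $1/\delta$ an integer, and put $\rho=\delta^2$. Constants $C$ depend only on $N,L,\bar u,\mathcal X$. Constants $C_\delta$ may also depend on $\delta$ and $k$. Throughout, $\sigma$ is small enough in terms of all these quantities. The design constants $\alpha,\kappa,c_1,\dots,c_5$ are fixed in Section V.

The controller has three parts.

**(i) Robust Loop:** Let $\tau=(c_1\sigma^2\lambda)^{1/5}$. We apply the filtered PID law

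$$u=\operatorname{sat}(u_c),\qquad u_c=-\tau^{-2}K(\tau s)\,\hat e,\qquad K(s)=\frac{(s+\alpha)^2}{s(1+\alpha s)},\tag{6}$$

with zero initial state, where sat is the projection onto $\{|u|\le\bar u\}$.

Let $\bar y(t)=(y(t)-y(t-c_2\tau))/(c_2\tau)$, with all signals zero at negative times. The signal $\hat e(t)$ is the projection of an estimate $\tilde e(t)$ onto the ball of radius $\kappa\tau^2$ around $\bar y(t)$. Learning enters only through $\tilde e$, and the projection limits the harm that a wrong model can do.

**(ii) GP Filter:** We first reduce to finitely many coordinates. Regard $\varphi(\chi)$ as a map $\ell^2\to\mathbb R^N$. Let $P$ project onto the span of its rows, as $\chi$ ranges over a $\sigma$-net of the values of $\chi_r$. By Assumption III.1, $P$ has rank $p\le C\sigma^{-3N}$, and $\varphi(\chi)(I-P)$ has Hilbert–Schmidt norm at most $L\sigma$. From now on, $f\sim\mathcal N(0,I_p)$ denotes the coordinates in the range of $P$, and $\eta^\perp$ denotes the rest of $\eta$.

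By the Arzelà–Ascoli theorem, the inertia functions allowed by (R1) contain a uniform $\rho$-net $\mathcal M$ of size at most $C_\delta$. We say that $M_0\in\mathcal M$ *matches* $S$ if $\sup|M-M_0|\le\rho$.

Let $\Pi$ be the orthogonal projection of $L^2$ onto the functions that are constant on each of $1/\rho$ equal intervals. For a candidate $M_0$, let $A_r$ be $A_r^{M_0}$ restricted to $\mathbb R^p$, and put

$$R=(I+\sigma^{-2}\Pi)^{-1/2},\qquad B_r=\sigma^{-1}RA_r,\qquad \Gamma(M_0)=\min_D\tfrac12\mathbb E_r\ln\det(I+B_rDB_r^*).\tag{7}$$

The minimum is over the compact set of $b$-feasible $p\times p$ matrices. For a minimizer $D$, define
$$G_r=B_r^*(I+B_rDB_r^*)^{-1}B_r,\qquad G=\mathbb E_rG_r,\qquad\Sigma_r=A_rDA_r^*+\Pi.$$
Then

$$I+\sigma^{-2}\Sigma_r=R^{-1}(I+B_rDB_r^*)R^{-1},\qquad G_r=A_r^*(\sigma^2I+\Sigma_r)^{-1}A_r,\qquad\ln\det R^{-2}\le C_\delta\lambda.\tag{8}$$

**Lemma IV.1.** There are a minimizer $D$, a number $\beta\in[0,1]$, and an orthonormal basis in which $D$ and $G$ are diagonal, such that

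$$D_i=\min(1,\beta/G_i),\qquad\beta\big(\tfrac12\ln\det D+b\ln2\big)=0,\tag{9}$$

where $D_i=1$ if $G_i=0$. The matrix $Q=DG$ satisfies $Q\preceq\beta I$ and $\operatorname{tr}Q\le2\Gamma(M_0)$. If $M_0$ matches a regular $S$, then

$$(1-C\rho)\gamma_M(b)-C_\delta\lambda\le\Gamma(M_0)\le(1+C\rho)\gamma_M(b).\tag{10}$$

*Proof.* The nonzero eigenvalues of $D^{1/2}G_rD^{1/2}$ are $x/(1+x)$, where $x$ ranges over those of $B_rDB_r^*$. Hence $D^{1/2}GD^{1/2}\preceq I$, and its trace is at most $2\Gamma(M_0)$.

If $b=0$, take $D=I$ and $\beta=1$. If $b>0$, the constraints are convex and strictly feasible, and the objective has gradient $G/2$. The first-order conditions give
$$G=\beta D^{-1}-\Lambda,\qquad \beta\ge0,\qquad \Lambda\succeq0,\qquad \Lambda(I-D)=0,$$
together with the second identity in (9). Thus $G$ and $D$ commute. If $\beta>0$, the first identity follows, some $D_i$ is below one, and so $\beta=D_iG_i\le1$. If $\beta=0$, then $G=0$, the objective vanishes, and we take $D=I$.

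For (10), note that $|M^{-1}x|$ and $|M_0^{-1}x|$ agree up to a factor $1+C\rho$. Since $\ln(1+cx)\le c\ln(1+x)$ for $c\ge1$, so do $\gamma_M$ and $\gamma_{M_0}$.

Use $D\oplus I$ in (5). The coordinates outside $\mathbb R^p$ add at most $C$, so (8) gives $\gamma_{M_0}(b)\le\Gamma(M_0)+C_\delta\lambda$. Conversely, let $D'$ be $b$-feasible on $\ell^2$. Its Schur complement $D''=(PD'^{-1}P)^{-1}$ on $\mathbb R^p$ is $b$-feasible by interlacing, and $D''\oplus0\preceq D'$. Since $R$ is a contraction, $\Gamma(M_0)\le\gamma_{M_0}(b)$. ∎

We use this basis for each candidate. The stored model is a pair $(M_0,\hat f)$ with $\hat f\in\mathbb R^p$. With $\hat u=\hat M(r)\ddot r+\hat h(r,\dot r)$, the controller forms

$$X=M_0(r)^{-1}\mathcal V(u-\hat u),\qquad dz=X\,dt-dy.\tag{11}$$

Write $\Sigma_r=\Phi\Phi^*$, where the columns of $\Phi(t)$ are those of $A_rD^{1/2}$, followed by an orthonormal basis of the range of $\Pi$. Causal GP regression with covariance $\Sigma_r$ is the operator
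$$(\mathcal Fg)(t)=\sigma^{-2}\Phi(t)U(t)\int_0^t\Phi^Tg,\qquad U(t)=\Big(I+\sigma^{-2}\int_0^t\Phi^T\Phi\Big)^{-1}.$$
The estimate passed to the robust loop is

$$\tilde e=X-A_r\hat f-\mathcal F(\dot z-A_r\hat f).\tag{12}$$

Since $\Phi$ is piecewise $C^1$, integrals against $dz$ are defined path by path. The controller equations are causal and Lipschitz, so they determine $u$ from $y$.

**(iii) Stored Model and Its Update:** Put $\tilde\beta=\max(\beta,1/p)$ and $\tilde D_i=\min(1,\tilde\beta/G_i)\ge D_i$. We store the coordinates in $\mathcal J=\{i:\tilde D_i\le1-\delta\}$ and set $\hat f_i=0$ for the others.

Divide $\mathcal J$ into *blocks* of $n_0=\lceil c_3\lambda\rceil$ coordinates, the last possibly shorter. Each block has a fixed codebook of $\lceil e^{H+2\delta^2n_0}\rceil$ vectors, where $H=\frac12\sum\ln(1/\tilde D_i)$ over the block. The vector $\hat f$ consists of one codeword per block.

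Feasibility of $D$ gives $|\mathcal J|\le2b/\delta$, so the codeword indices take $b'\le(1+C\delta)b+C_\delta\lambda$ bits in total. Each index takes at most $C_\delta\lambda^2$ bits, since $G_i\le C\sigma^{-2}$. We can therefore collect the blocks into at most $1/\delta+1$ *groups* of at most $\delta b'+C_\delta\lambda^2$ bits each.

With $\mathbf e_i$ the $i$-th basis vector and $n_1=\lceil\sigma^{-2}\rceil$, each task provides the statistics

$$Y_i=\int_0^1\psi_{r,i}^T\,dz,\qquad\psi_{r,i}=G_i^{-1/2}(\sigma^2I+\Sigma_r)^{-1}A_r\mathbf e_i\qquad(i\in\mathcal J),\tag{13}$$

$$\hat J=n_1\sum_{j=1}^{n_1}\Big|y\big(\tfrac j{n_1}\big)-y\big(\tfrac{j-1}{n_1}\big)\Big|^2-n_1N\sigma^2.\tag{14}$$

An *average* is taken over $n_2=\lceil p^3\sigma^{-7}\rceil$ tasks. Each term is clipped to $[-n_2,n_2]$ and rounded to a multiple of $\sigma^2/p$, so a running sum takes $C\lambda$ bits.

The candidates are tried in order of increasing $\Gamma(M_0)$. Each starts from arbitrary codewords and proceeds as follows.

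1. To update a group, hold $\hat f$ fixed and process its blocks one at a time. Estimate $G_i^{1/2}f_i$ by the average of $Y_i$. Write to a buffer the index of the codeword nearest, in $|\cdot|_G$, to the resulting estimate of the block. When the group is finished, copy the buffer into $\hat f$.
2. Sweep through all groups $\lceil3\lambda\rceil+1$ times.
3. Average $\hat J$. Freeze the memory if no candidate remains, or if the average is at most $\bar J(M_0)+\sigma^2\lambda$, where

$$\bar J(M_0)=(1+c_4\delta)\,2\sigma^2\Gamma(M_0)+c_5\sigma^2\lambda.\tag{15}$$

The model, the buffer, the running sums, and all counters together take at most $(1+C\delta)b+C_\delta\lambda^2$ bits.

## V. Theoretical Guarantees

We now show that this controller meets (O1)–(O3).

**Theorem V.1.** Consider the setting of Section III under Assumption III.1. For every $\delta\in(0,1)$ and $k\ge2$ there are $C_\delta$ and $\sigma_0>0$, depending only on $\delta,k,N,L,\bar u,\mathcal X$, such that the following hold for all $\sigma\le\sigma_0$ and all $b\ge0$.

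**(a)** For every $b$-bit controller, every regular $S=(M,h)$ outside a set of prior probability at most $\sigma$ satisfies
$$\min_mJ(m,S)\ \ge\ (1-\delta)\,2\sigma^2\gamma_M(b)-C_\delta\sigma^2\lambda.$$

**(b)** There is a controller with at most $(1+\delta)b+C_\delta\lambda^2$ bits that has the following property for every regular $S$ outside a set of prior probability at most $\sigma$. With probability at least $1-\sigma$, its memory freezes within $\sigma^{-12N-8}$ tasks at a state $m$ with
$$J(m,S)\ \le\ (1+\delta)\,2\sigma^2\gamma_M(b)+C_\delta\sigma^2\lambda.$$

**(c)** For the same controller, every regular $S$, every memory state, and every task, with probability at least $1-\sigma^k$,
$$|u|<\bar u,\qquad|e|\le C_\delta(\sigma^2\lambda)^{2/5},\qquad|\dot e|\le C_\delta(\sigma^2\lambda)^{1/5}\qquad\text{on }[0,1].$$

It suffices to prove the theorem for small $\delta$, with $C\delta$ in place of $\delta$. We use four known facts.

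- **(F1)** [20, Lemma 1] Let $\xi_i$ be independent standard normal variables, let $0\le a_i\le\bar a$ be summable, and let $0<\theta\le1$. With probability at least $1-2e^{-x}$, $|\sum a_i(\xi_i^2-1)|\le\theta\sum a_i+3\bar ax/\theta$.
- **(F2)** [17, Proposition 1 and Theorem 2] If $V$ is a standard Brownian motion and $v$ is adapted, the law of $V+\int v$ has relative entropy at most $\frac12\mathbb E\int|v|^2$ with respect to Wiener measure. Conversely, every law $\pi$ on $\mathbb R^p$ with $\mathrm{KL}(\pi\|\mathcal N(0,I))<\infty$ is the law of some $V_1+\int_0^1v$ with $\frac12\mathbb E\int_0^1|v|^2=\mathrm{KL}(\pi\|\mathcal N(0,I))$.
- **(F3)** [21] If $x$ is a square-integrable vector and $\xi$ is an independent standard normal vector, then $\mathrm{MI}(x;\sqrt t\,x+\xi)$ is concave in $t$.
- **(F4)** (Bounded real lemma [22].) Suppose $x'=\mathsf Ax+\mathsf Bn$ is Hurwitz and has $H^\infty$ gain below $g$ from $n$ to an output $\epsilon$ linear in $x$. Then, for some $\mathsf P\succ0$, the form $2x^T\mathsf P(\mathsf Ax+\mathsf Bn)+|\epsilon|^2-g^2|n|^2$ is negative definite.

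We start with the robust loop. It converts estimation error into tracking error with a gain close to one.

**Lemma V.2.** The constants $\alpha,\kappa,c_1,c_2$ can be chosen so that, for every regular $S$, every task, and every estimate $\tilde e$, with probability at least $1-\sigma^k$ the bounds in (c) hold and

$$\|e\|^2\le(1+\rho)^2\|\tilde e-e\|^2+C_\delta\sigma^2\lambda.\tag{16}$$

*Proof. Constant inertia.* For $\mu\in[1/L,L]$, let $T_\mu=K/(\mu s^2+K)$. Direct calculation gives $1/T_\mu=\Delta(1+\varrho)$, where
$$\Delta=1+\mu s+\mu\alpha s^2,\qquad\varrho=-\frac{\mu\alpha s(2s+\alpha)(1+\alpha s)}{(s+\alpha)^2\Delta}.$$
For $4\alpha\le1/L$, we have $\Delta=(1+a_1s)(1+a_2s)$ with $a_1\ge\mu/2$ and $a_2>0$. On the closed right half-plane, therefore,
$$|\Delta|\ge|1+s/(2L)|\ge|1+\alpha s|\ge1,\qquad|\varrho|\le2L\alpha\frac{|s|}{|s+\alpha|}\le\frac12.$$
So the characteristic polynomial $(s+\alpha)^2/T_\mu$ is Hurwitz, and $\|T_\mu\|_\infty\le(1-2L\alpha)^{-1}$.

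The step response of $1/\Delta$ lies in $[0,1]$. By the Cauchy–Schwarz inequality, $(T_\mu-1/\Delta)/s$ has $L^1$ norm at most $C\sqrt\alpha$ on the imaginary axis. The step response $\mathsf S$ of $T_\mu$ thus satisfies $|\mathsf S|\le1+C\sqrt\alpha$. Fix $\alpha$ so that
$$\|T_\mu\|_\infty<1+\rho,\qquad |\mathsf S|(\bar u-1/L)\le\bar u-1/(2L).$$
By orthogonal diagonalization, these bounds hold for every constant matrix with $L^{-1}I\preceq M\preceq LI$.

*Varying inertia.* Use the time $t/\tau$, with derivative $'$, and put $\epsilon=e/\tau^2$ and $n=(\hat e-e)/\tau^2$. By (R1) and (R2),
$$M(q)\epsilon''=u-u_S+O(|e|+|\dot e|).$$
Realize $K$ as the sum of the gain $1/\alpha$, an integrator, and a first-order lag. Let $x$ consist of $\epsilon$, $\epsilon'$, the lag state, and the integrator's contribution to $u_c$ minus $u_S$. Then $u_c=u_S+\mathsf Cx-n/\alpha$ for a constant matrix $\mathsf C$, and $|x(0)|\le\bar u$. While $u=u_c$,
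$$x'=\mathsf A(M(q))x+\mathsf B(M(q))n+d,\qquad|d|\le C_\delta\tau(1+|x|),$$
where $\mathsf A,\mathsf B$ describe the constant-inertia loop, whose transfer function from $n$ to $\epsilon$ is $-T$.

The condition in (F4) is convex in $\mathsf P$ and open in $M$. A partition of unity therefore gives a solution $\mathsf P(M)$ that is smooth in $M$. Since $M(q)'=O(\tau)$, the function $V=x^T\mathsf P(M(q))x$ satisfies

$$V'\le-C_\delta^{-1}|x|^2+(1+\rho)^2|n|^2-|\epsilon|^2+C_\delta\tau^2.\tag{17}$$

Let $x^0$ be the solution from $x(0)$ with inertia $M(r(0))$ and $n=d=0$. It decays exponentially, so $x-x^0$ satisfies an equation of the same form as $x$, starting from zero. Applying (17) to it gives
$$|x-x^0|\le C_0(\sup|n|+\tau),$$
with $C_0$ independent of $\kappa,c_1,c_2$. Also $\mathsf Cx^0=(\mathsf S-I)u_S(0)$, and $\mathsf S-I$ decays exponentially. Hence $|u_S+\mathsf Cx^0|\le\bar u-1/(2L)+C_\delta\tau$.

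*Absence of saturation.* Take $\kappa\le1$, and stop at the first time when $|x-x^0|=3C_0\kappa$. Until then $|\dot e|\le C_1\tau$, with $C_1$ independent of $\kappa,c_1,c_2$. With $c_2=\kappa/(2C_1)$,
$$|\bar y-e|\le\tfrac12\kappa\tau^2+\sigma|W(t)-W(t-c_2\tau)|/(c_2\tau).$$
The last term exceeds $\frac12\kappa\tau^2$ somewhere on $[0,1]$ with probability at most
$$C(c_2\tau)^{-1}\exp(-\kappa^2c_2c_1\lambda/C).$$
Outside this event, $|n|\le2\kappa$ until the stopping time, and $|u_c|\le\bar u-1/(2L)+C_2(\kappa+\tau)$, with $C_2$ independent of $\kappa,c_1,c_2$.

Choose $\kappa$ so that $C_2\kappa<1/(4L)$, and then $c_1$ so that the probability above is at most $\sigma^k$. The input does not saturate before the stopping time, so $|x-x^0|\le C_0(2\kappa+\tau)<3C_0\kappa$. The stopping time is therefore never reached, which proves the bounds in (c).

Finally, $e(t)$ lies in the ball onto which $\tilde e(t)$ is projected, so $|\hat e-e|\le|\tilde e-e|$. Integrating (17) over $[0,1/\tau]$ and multiplying by $\tau^5$ gives (16). ∎

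Next, we isolate the properties of the draw that we need.

**Lemma V.3.** The constant $c_3$ and the codebooks can be chosen so that, outside a set of prior probability at most $C_\delta\sigma^2$, the following hold for every $M_0\in\mathcal M$:

- (T1) $\mathbb E_r\|\eta^\perp(\chi_r)\|^2\le C\sigma^2\lambda$.
- (T2) $f^TQf\ge(1-\delta)\operatorname{tr}Q-C_\delta\lambda$.
- (T3) Some storable vector $f^\circ$ satisfies $|f-f^\circ|_G^2\le(1+C\delta)\operatorname{tr}Q+C_\delta\lambda$.

We call such systems *typical*.

*Proof.* Properties (T1) and (T2) follow from (F1) with $x=2\lambda$.

For (T3) we use random coding [23, Section 10.5]. On a block of size $n\le n_0$, write $f=g+\tilde D^{1/2}\xi$, with independent $g\sim\mathcal N(0,I-\tilde D)$ and $\xi\sim\mathcal N(0,I)$. Call $(f,g)$ good if $|f|^2$ and $|\xi|^2$ are within $\delta^2n_0$ of $n$. By (F1), this fails with probability at most $4e^{-\delta^4n_0/12}$.

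The logarithm of the ratio of the joint density to the product density is $H+\frac12(|f|^2-|\xi|^2)$. Given $f$, an independent copy of $g$ therefore forms a good pair with probability at least $e^{-H-\delta^2n_0}\Pr(\text{good}\mid f)$.

Draw the codewords as independent copies of $g$, and use $(1-xy)^j\le1-x+e^{-yj}$ for $x,y\in[0,1]$. The probability that no codeword is good is at most
$$4e^{-\delta^4n_0/12}+\exp(-e^{\delta^2n_0})\le\sigma^2/p,$$
for $c_3$ large. Fix a codebook with this property for each block.

A good codeword has squared $G$-error $\tilde\beta|\xi|^2\le\tilde\beta(n+\delta^2n_0)$. The stored coordinates thus contribute at most $(1+\delta^2)\sum_{i\in\mathcal J}G_i\tilde D_i+n_0$.

For $i\notin\mathcal J$, we have $G_i\le G_i\tilde D_i/(1-\delta)\le2$. By (F1), these coordinates contribute at most $(1+C\delta)\sum_{i\notin\mathcal J}G_i\tilde D_i+C_\delta\lambda$, except with probability $2\sigma^2$. Since $\sum_iG_i\tilde D_i\le\operatorname{tr}Q+1$, a union bound over blocks and candidates completes the proof. ∎

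The following lemma holds for every controller. It shows that $z$ is nearly a linear observation of $f$.

**Lemma V.4.** Let $S$ be regular and typical, and let $M_0$ match $S$. For any controller in any memory state, with error $J=J(m,S)$, the process (11) satisfies

$$dz=(A_rf+\zeta)\,dt-\sigma\,dW,\qquad\mathbb E\|R\zeta\|^2\le C\rho^2J+C\sigma^2\lambda.\tag{18}$$

*Proof.* By (R1), (R2), and the torque limit, $\dot e$ and $\ddot e$ are bounded by $C$. With $M_r=M(r)$ and $H_r=\partial_vh(r,\dot r)$,
$$u-u_S=M_r\ddot e+H_r\dot e+O(|e|+|\dot e|^2).$$
The quadratic term is controlled by
$$\int_0^t|\dot e|^2=e(t)^T\dot e(t)-\int_0^te^T\ddot e\le C(|e(t)|+\|e\|).$$
Put $v=\mathcal V(u-u_S)-M_re$, so that $v(0)=0$. The functions $\dot M_r$ and $H_r$ are Lipschitz, and integration by parts gives
$$\dot v=(H_r-2\dot M_r)e+\int_0^t(\ddot M_r-\dot H_r)e+O(|e(t)|+\|e\|).$$
Hence $\|v\|+\|\dot v\|\le C\|e\|$. Since $u_S-\hat u=\eta(\chi_r)$, the first part of (18) holds with
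$$\zeta=(M_0(r)^{-1}M_r-I)e+M_0(r)^{-1}v+M_0(r)^{-1}\mathcal V\eta^\perp(\chi_r).$$
The first term has norm at most $C\rho\|e\|$. For the second, Poincaré's inequality on each interval gives $\|Rg\|\le\rho\|\dot g\|+\sigma\|g\|$, so it also contributes at most $C\rho\|e\|$. The third is bounded by (T1). ∎

**Lemma V.5.** Let $S$ be regular and typical, and let $M_0$ match $S$. With the stored model $(M_0,\hat f)$ and $\Gamma=\Gamma(M_0)$, the controller of Section IV satisfies

$$J\le(1+C\rho)\,\sigma^2\big(2\Gamma-\operatorname{tr}Q+|f-\hat f|_G^2\big)+C_\delta\sigma^2\lambda.\tag{19}$$

*Proof.* From (12) and (18),
$$\tilde e-e=(I-\mathcal F)A_r(f-\hat f)+\sigma\mathcal F\dot W+(I-\mathcal F)\zeta.$$
For $g\in L^2$, the quantity $\min_w\{\sigma^2|w|^2+\int_0^t|g-\Phi w|^2\}$ has time derivative $|g-\mathcal Fg|^2$. Evaluating it at $t=1$ gives
$$\|(I-\mathcal F)g\|^2=\langle g,(I+\sigma^{-2}\Sigma_r)^{-1}g\rangle.$$
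By (8), the first term of $\tilde e-e$ has squared norm $\sigma^2|f-\hat f|_{G_r}^2$, and the third has norm at most $\|R\zeta\|$.

Given $r$, the second term has mean zero. Its mean square at time $t$ is
$$\operatorname{tr}\big(\Phi(U-U^2)\Phi^T\big)=\sigma^2\frac d{dt}\big(\ln\det U^{-1}+\operatorname{tr}U\big).$$
The matrix $I-U(1)=\Phi^*(\sigma^2I+\Sigma_r)^{-1}\Phi$ is positive semidefinite, and its first diagonal block is $D^{1/2}G_rD^{1/2}$. Integrating, averaging over $r$, and using (8), we obtain
$$\mathbb E\|\sigma\mathcal F\dot W\|^2\le\sigma^2(2\Gamma-\operatorname{tr}Q+C_\delta\lambda).$$
The first two terms are orthogonal in expectation. Therefore
$$\mathbb E\|\tilde e-e\|^2\le(1+\rho)\sigma^2\big(2\Gamma-\operatorname{tr}Q+|f-\hat f|_G^2+C_\delta\lambda\big)+(1+\rho^{-1})\mathbb E\|R\zeta\|^2.$$
By (18), the last term is at most $C\rho J+C_\delta\sigma^2\lambda$. Insert this in (16), whose exceptional event contributes at most $C\sigma^2$ by (R2). Moving $C\rho J$ to the left gives (19). ∎

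The lower bound needs two information inequalities.

**Lemma V.6.** Let $f$ have any law $\pi$ with $\mathrm{KL}(\pi\|\mathcal N(0,I))<\infty$. Identify the range of $B_r$ with a Euclidean space, and let $\xi$ be a standard normal vector in it, independent of $f$. For every square-integrable vector $\zeta'$, which may depend on $f$ and $\xi$,

$$\mathrm{MI}(f;B_rf+\zeta'+\xi)\ge(1-\rho)^2\,\mathrm{MI}(f;B_rf+\xi)-\frac{\mathbb E|\zeta'|^2}{2\rho}.\tag{20}$$

Moreover,

$$\mathbb E_r\mathrm{MI}(f;B_rf+\xi)\ge\Gamma+\beta\big(b\ln2-\mathrm{KL}(\pi\|\mathcal N(0,I))\big)+\tfrac12\big(\mathbb Ef^TQf-\operatorname{tr}Q\big).\tag{21}$$

*Proof.* Let $Z=B_rf+\zeta'+\xi$ and $s=1-\rho$. Let $f'$ be an independent copy of $f$, with expectation $\mathbb E'$, and put $d=B_r(f'-f)$. Compare the posterior of $f$ with the law proportional to $e^{-s|Z-B_rf|^2/2}\pi(df)$. Nonnegativity of relative entropy gives
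$$\mathrm{MI}(f;Z)\ge-\mathbb E\ln\mathbb E'\exp\big(s\,d^T(\xi+\zeta')-\tfrac s2|d|^2\big).$$
Since $s\,d^T\zeta'\le\frac{s\rho}2|d|^2+\frac1{2\rho}|\zeta'|^2$, the right side is at least
$$-\mathbb E\ln\mathbb E'\exp\big(s\,d^T\xi-\tfrac{s^2}2|d|^2\big)-\frac{\mathbb E|\zeta'|^2}{2\rho}.$$
The first term equals $\mathrm{MI}(f;sB_rf+\xi)$, so (F3) gives (20).

For (21), let $\Omega_r=I+B_rDB_r^*$, and let $\pi_r$ be the law of $B_rf+\xi$. The formula for the relative entropy of two Gaussian laws gives

$$\mathrm{MI}(f;B_rf+\xi)=\tfrac12\big(\ln\det\Omega_r-\operatorname{tr}(DG_r)+\mathbb Ef^TG_rf\big)-\mathrm{KL}(\pi_r\|\mathcal N(0,\Omega_r)).\tag{22}$$

By (F2), write $D^{-1/2}f=V_1+\int_0^1v$ with $\frac12\mathbb E\int|v|^2=\mathrm{KL}(\pi\|\mathcal N(0,D))$. Put $E_r=\Omega_r^{-1/2}B_rD^{1/2}$. Since $E_rE_r^*+\Omega_r^{-1}=I$, the vector $\Omega_r^{-1/2}(B_rf+\xi)$ has the law of a standard Brownian motion at time one plus $\int_0^1E_rv$.

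The average of $E_r^*E_r$ over $r$ is $Q\preceq\beta I$. Hence (F2) gives
$$\begin{aligned}\mathbb E_r\mathrm{KL}(\pi_r\|\mathcal N(0,\Omega_r))&\le\beta\,\mathrm{KL}(\pi\|\mathcal N(0,D))\\&=\beta\Big(\mathrm{KL}(\pi\|\mathcal N(0,I))+\tfrac12\ln\det D+\tfrac12\mathbb Ef^T(D^{-1}-I)f\Big).\end{aligned}$$
By (9), $G-\beta(D^{-1}-I)=Q$ and $\frac\beta2\ln\det D=-\beta b\ln2$. Averaging (22) over $r$ proves (21). ∎

**Proof of Theorem V.1.** Part (c) is contained in Lemma V.2.

*Part (a).* Fix a controller, a memory state $m$, and $M_0\in\mathcal M$. Let $\mathcal B$ be a set of regular, typical systems matched by $M_0$, with prior probability at least $2^{-b}\sigma^2$. Draw $S$ from the prior conditioned on $\mathcal B$, and let $J_{\mathcal B}$ be the mean of $J(m,S)$. The law $\pi$ of $f$ satisfies
$$\mathrm{KL}(\pi\|\mathcal N(0,I))\le b\ln2+2\lambda.$$

Fix $r$. Mutual information is at most the mean relative entropy to any fixed law. Taking the law of $\sigma W$ and using (F2), we get
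$$\mathrm{MI}(S;y)\le\frac{\mathbb E[\|e\|^2\mid r]}{2\sigma^2}.$$
The torque, and hence $z$, is a function of $y$. For an orthonormal basis $(g_j)$ of the range of $B_r$, define
$$Z_j=\sigma^{-1}\int_0^1(Rg_j)^Tdz+\xi_j',$$
where $\xi'$ is an independent centered Gaussian vector with covariance $I-(\langle Rg_i,Rg_j\rangle)_{ij}\succeq0$. By (18), $Z=B_rf+\zeta'+\xi$, where $\xi$ is standard normal and independent of $f$, and $|\zeta'|\le\|R\zeta\|/\sigma$. Data processing gives $\mathrm{MI}(f;Z)\le\mathrm{MI}(S;y)$.

Average over $r$, and apply (18), (20), (21), and (T2). Since $\beta\le1$ and $\operatorname{tr}Q\le2\Gamma$,
$$\frac{J_{\mathcal B}}{2\sigma^2}\ge(1-\rho)^2(1-\delta)\Gamma-C_\delta\lambda-\frac{C\rho J_{\mathcal B}}{\sigma^2}.$$
Thus $J_{\mathcal B}\ge\underline J:=(1-C\delta)2\sigma^2\Gamma-C_\delta\sigma^2\lambda$.

It follows that the regular, typical systems matched by $M_0$ with $J(m,S)<\underline J$ have prior probability less than $2^{-b}\sigma^2$. Summing over $m$ and $M_0$, and adding the atypical systems, excludes probability at most $C_\delta\sigma^2\le\sigma$. Now (10) gives (a).

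*Part (b).* Fix a regular, typical $S$. The memory was counted in Section IV. The procedure ends within $C_\delta p\lambda n_2\le\sigma^{-12N-8}$ tasks.

We first bound the sampling errors. During an average the stored model is fixed, so the terms are conditionally independent and identically distributed. By (8), $\mathbb E_r\|\psi_{r,i}\|^2\le\sigma^{-2}$. Since $|X-e|\le C$, this gives $\mathbb EY_i^2\le C\sigma^{-2}$.

Each increment in (14) equals $e(t)/n_1$ at its left endpoint, plus an independent noise increment, plus $O(n_1^{-2})$. Expanding the squares gives $|\mathbb E\hat J-J|\le C\sigma^2$ and $\mathbb E\hat J^2\le C$, for every stored model.

By Chebyshev's inequality and a union bound, with probability at least $1-\sigma$:

- no term is clipped;
- every average of $Y_i$ is within $2/p$ of $\mathbb EY_i$;
- every average of $\hat J$ is within $\sigma^2\lambda$ of $J$.

We work on this event. Suppose that a candidate $M_0$ matching $S$ is reached. By (8) and (18),
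$$\mathbb EY_i=G_i^{1/2}f_i+\mathsf b_i,\qquad \mathsf b_i=\mathbb E\langle\psi_{r,i},\zeta\rangle.$$
Let $w$ be a unit vector supported on $\mathcal J$. The Cauchy–Schwarz inequality for the form $\mathbb E\langle\cdot,(\sigma^2I+\Sigma_r)^{-1}\cdot\rangle$ gives
$$|w^T\mathsf b|^2\le|G^{-1/2}w|_G^2\ \mathbb E\langle\zeta,(\sigma^2I+\Sigma_r)^{-1}\zeta\rangle\le\sigma^{-2}\mathbb E\|R\zeta\|^2.$$
Let $\varepsilon_j$ be the $G$-norm of the estimation error on group $j$ at its latest update, and let $J$ be the tracking error of the model used during that update. Then

$$\varepsilon_j^2\le2|\mathsf b|^2+8\le C\rho^2J/\sigma^2+C\lambda.\tag{23}$$

The nearest-codeword rule gives $|f-\hat f|_G\le|f-f^\circ|_G+2\varepsilon_j$ on group $j$. Put $\varepsilon=\max_j\varepsilon_j$. There are at most $1/\delta+1$ groups, so at all times after the first sweep,
$$|f-\hat f|_G^2\le(1+\delta)|f-f^\circ|_G^2+C\delta^{-2}\varepsilon^2.$$
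By (T3) and (19),

$$J/\sigma^2\le(1+C\delta)2\Gamma+C_\delta\lambda+C\delta^{-2}\varepsilon^2.\tag{24}$$

Insert (24) into (23), and recall that $\rho=\delta^2$. For small $\delta$, each new update satisfies
$$\varepsilon_j^2\le a+\tfrac12\varepsilon^2,\qquad a=C\delta^4\Gamma+C_\delta\lambda,$$
where $\varepsilon$ is the value before that update. Every sweep therefore at least halves $\max(\varepsilon^2-2a,0)$.

After the first sweep, $\varepsilon^2\le C\sigma^{-2}$, because $J\le C$. After $\lceil3\lambda\rceil$ further sweeps, $\varepsilon^2\le2a+C$. Then (24) gives $J\le\bar J(M_0)$, with $c_4=C$ and $c_5=C_\delta$ in (15). So the matching candidate passes the test.

If an earlier candidate $M_0'$ passes, then $\Gamma(M_0')\le\Gamma(M_0)$. In either case, the frozen model has $J\le\bar J(M_0)+2\sigma^2\lambda$, and (10) gives (b). ∎

**Remark V.1.** Part (a) bounds the best memory state, so it applies after any amount of training. It covers sliding windows, other forgetting rules, and neural networks stored with finite precision. When $\gamma_M(b)\gg\lambda$ and $b\gg\lambda^2$, parts (a) and (b) agree in the leading constant of both error and memory. When $\gamma_M(b)=O(\lambda)$, the theorem gives only the upper bound $O(\sigma^2\lambda)$.

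**Remark V.2.** The budget counts everything learned that is carried between tasks. It does not count working memory within a task, computation, or fixed tables such as the codebooks. Part (a) allows every competing controller the same resources. We make no claim of computational efficiency, and we have not optimized the learning time.

## VI. Analytical Example

We now evaluate (5) for a robot with known inertia and an unknown position-dependent load. Let $N\ge2$ and $\nu>1$. The components of $\eta(q)$ are independent GPs whose kernel is a fixed positive multiple of the periodic Matérn-type kernel
$$\sum_{\xi\in\mathbb Z^N\setminus\{0\}}|\xi|^{-2\nu-N}\cos\big(\xi^T(q-q')\big).$$
The tasks are $r(t)=q_0+vt$, with $q_0$ uniform on $[0,2\pi]^N$ and $v$ independent and uniform on the unit ball. The kernel conditions of Assumption III.1 hold because $\nu>1$. Constants in this section may also depend on the kernel.

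**Theorem VI.1.** Put $b_0=\sigma^{-2N/(2\nu+5)}$ and $b_1=\sigma^{-2N/(2\nu+1)}$. In this example, for $M$ satisfying (R1) and small $\sigma$,
$$\sigma^2\gamma_M(b)\asymp\begin{cases}\sigma^{(4\nu+8)/(2\nu+5)},&0\le b\le b_0,\\[2pt]\sigma^{3/2}\,b^{-(2\nu+1)/(4N)},&b_0\le b\le b_1,\end{cases}$$
and $\sigma^2\gamma_M(b)\le C\sigma^2$ for $b\ge b_1$.

*Proof.* Replacing $M$ by $I$ changes $\gamma_M$ by at most a constant factor. By monotonicity, it suffices to treat $b\le b_1$. Put
$$\Xi=\max(b,b_0)^{1/N},\qquad\omega=(\sigma^{-2}\Xi^{-2\nu-1})^{1/4}.$$
Then $1\le\omega\le\Xi$, and we must show that $\gamma_I(b)\asymp\omega$.

*Upper bound.* Take $D$ diagonal in the Fourier basis. By concavity of $\ln\det$, averaging the covariance over $v$ can only increase the objective. The density of $\xi^Tv$ is at most $C/|\xi|$ and vanishes outside $[-|\xi|,|\xi|]$. The averaged covariance of the residual load along the task is thus stationary, with spectral density
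$$\phi(w)\le C\sum_{|\xi|\ge|w|}D(\xi)\,|\xi|^{-2\nu-N-1}.$$

For $b\le b_0$, take $D=I$. Then $\phi(w)\le C(1+|w|)^{-2\nu-1}$, so the covariance has a square-root factor mapping boundedly into the Sobolev space $H^{\nu+1/2}[0,1]$. After two integrations, its eigenvalues are $O(j^{-2\nu-5})$. Hence
$$\gamma_I(b)\le C\sum_{j\ge1}\ln(1+C\sigma^{-2}j^{-2\nu-5})\le C\sigma^{-2/(2\nu+5)}=C\omega.$$

For $b\ge b_0$, take $D(\xi)=\min\{1,(|\xi|/(c\Xi))^{2\nu+N}\}$. This uses at most $C(c\Xi)^N\le b$ bits if $c$ is a small constant. Since $N\ge2$, we get $\phi\le C\Xi^{-2\nu-1}$. The singular values of $\mathcal V$ are $O(j^{-2})$, so
$$\gamma_I(b)\le C\sum_{j\ge1}\ln(1+C\omega^4j^{-4})\le C\omega.$$

*Lower bound.* Let $\mathcal H$ be spanned by the Fourier coordinates of the first load component with $c'\Xi\le|\xi|\le2c'\Xi$. Choose the constant $c'\ge1$ so that $\dim\mathcal H\ge3\Xi^N$. Any $b$-feasible $D$ has at most $2b$ eigenvalues below $\frac12$. Thus $D\succeq\frac12P'$, where $P'$ projects onto a subspace of $\mathcal H$ of dimension at least $\Xi^N$.

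Let $n=\lfloor\omega\rfloor$, and fix a smooth $\psi\ge0$ supported in $(0,1)$ with $\|\psi''\|=1$. Put $\psi_j(t)=\sqrt n\,\psi(nt-j)$ for $0\le j<n$. The functions $n^{-2}\psi_j''$ are orthonormal, and $\langle\psi_j'',\mathcal Vg\rangle=\langle\psi_j,g\rangle$.

Let $T_r:\mathcal H\to\mathbb R^n$ map the coefficients of a load $g$ to $(\sigma^{-1}n^{-2}\langle\psi_j,g(r)\rangle)_j$. Compressing to these orthonormal functions gives

$$\ln\det\big(I+\sigma^{-2}A_r^ID(A_r^I)^*\big)\ge\ln\det\big(I+\tfrac12T_rP'T_r^*\big)\ge\frac{\operatorname{tr}(P'T_r^*T_r)}{2+|T_r|^2}.\tag{25}$$

Suppose $|v|\ge\frac12$. Each unit interval contains $\xi^Tv$ for at most $C\Xi^{N-1}$ of the frequencies in $\mathcal H$. For $g$ supported in $[0,1]$, with Fourier transform $\hat g$, the Sobolev inequality and Plancherel's theorem give
$$\sum_{l\in\mathbb Z}\sup_{[l,l+1]}|\hat g|^2\le C\|g\|^2.$$
Applying this to linear combinations of the $\psi_j$ yields $|T_r|^2\le C\sigma^{-2}n^{-4}\Xi^{-2\nu-1}\le C$.

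The average of $T_r^*T_r$ over $q_0$ is diagonal, with entries comparable to
$$\sigma^{-2}n^{-4}\Xi^{-2\nu-N}\,|\hat\psi(\xi^Tv/n)|^2.$$
The last factor is bounded below when $|\xi^Tv|\le n$. Since $N\ge2$, this event and $|v|\ge\frac12$ occur together with probability at least $n/(C\Xi)$. Therefore
$$\mathbb E_r\big[1_{\{|v|\ge1/2\}}T_r^*T_r\big]\succeq C^{-1}n\,\Xi^{-N}I.$$
Averaging (25) gives $\gamma_I(b)\ge n/C$. ∎

Together with Theorem V.1, this shows when memory helps in the example. For regular systems outside the exceptional sets, no controller with at most $b_0$ bits beats the $O(\lambda^2)$-bit controller of Section IV by more than a constant factor. Beyond $b_0$, the optimal error falls polynomially in $b$ until it is $O(\sigma^2\lambda)$.

For six joints and $\nu=5/2$, the threshold is $b_0=\sigma^{-6/5}$. A data set of fixed size, stored with $O(\lambda)$ bits per sample, stays below this threshold as $\sigma\to0$, whichever samples it keeps.

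## VII. Conclusions

We have determined, to leading order at small sensor noise, how retained memory limits the tracking accuracy of regular, torque-limited Lagrangian systems drawn from a GP prior. Each nat of information that must be collected again during a task costs $2\sigma^2$ of mean-square error, and the program (5) gives the least such information that $b$ bits allow. A quantized GP model inside a robust loop attains this limit within the stated tolerances, and the loop's error bound holds even when the stored model is wrong. The results assume independent tasks that start on the reference. Continuous operation without such restarts, and the exact size of the $O(\sigma^2\lambda)$ term, remain open.
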